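# How Closely Can a Forecaster Fit the Past? A Threshold Between Static and Dynamic Local Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-convex online learning has two gradient-based regrets. Static local regret asks that each model fit a window of recent losses. Dynamic local regret asks that the out-of-sample gradients average to zero, which is a form of calibration. We determine, up to constant factors, how closely a calibrated learner can fit.

The losses are adversarial, bounded, Lipschitz and smooth, and the dimension is unrestricted. Each model is judged on its most favorable window of length between $u$ and $Ru$. For $u\ge128$, the smallest static regret compatible with calibration is $\Theta(1/\log 2R)$ per round. In particular, with a fixed window the two regrets cannot both be small.

A randomized gradient method attains this threshold, and its loss exceeds that of the initial model by $O(1/\log 2R)$ per round. Fitting more closely by a constant factor can force a constant excess loss per round, even if the stored data may be reweighted in any way that gives each round weight at most $1/u$. This last bound uses dimension exponential in $Ru$. If a fixed convex penalty is added to the losses, it also gives linear dynamic regret.

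## 1 Introduction

A common response to concept drift is to refit a model on recent data and use it for the next forecast. For non-convex models, refitting means making the gradient of the recent average loss small. Hazan, Singh and Zhang (2017) turned this into a regret, and showed that $O(T/w^2)$ is attainable and optimal for $T$ rounds and a window of length $w$.

Aydore, Zhu and Foster (2019) objected that this *static* regret is measured in sample. They gave a three-round example in which it prefers the policy with the larger loss. Their *dynamic* regret evaluates each gradient at the model that was actually deployed, and is motivated by calibration (Foster and Vohra, 1998; Aydore, Dicker and Foster, 2018).

The example shows that the two criteria can disagree. It does not show that a forecaster must choose between them. A non-convex loss has many stationary points, and a learner can randomize among them and change its window as the data drift. We ask whether this freedom is enough to fit the past and still forecast well.

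The answer depends on the ratio $R$ of the longest to the shortest permitted window. In the worst case, the mean squared training gradient can safely be brought down to order $1/\log 2R$ and no further. Making all windows longer does not help.

**Related Work:** Static local regret was extended to stochastic and composite problems by Hallak, Mertikopoulos and Cevher (2021). The long-run version of the dynamic criterion is now studied as *gradient equilibrium* (Angelopoulos, Jordan and Tibshirani, 2025; Lee et al., 2026). It is attained there under conditions such as restorativity, with no requirement of in-sample fit.

The closest negative result we know is by Hallak (2026). It shows that sublinear sliding-window local regret can coexist with linear regret against a moving comparator, even for convex losses. Our lower bounds apply to every learner, allow the window to change in every round, and compare with one fixed model. They are also matched by an algorithm.

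Our proofs borrow several ideas.

- Playing a random level of a hierarchy of time scales, so that losses telescope across levels, comes from swap regret minimization (Dagan et al., 2024; Peng and Rubinstein, 2024). Fishelson et al. (2025) apply it to calibration.
- Rates of order $1/\log$ from random window lengths appear in selective prediction (Drucker, 2013; Qiao and Valiant, 2019).
- Multiplying a step by an exponential random variable is due to Zhang and Cutkosky (2024). Steering against the accumulated error goes back to Blackwell (1956).
- Random coordinate masks that cause overfitting are due to Shalev-Shwartz et al. (2009). Amir, Koren and Livni (2021) push gradient descent into such coordinates.

**Our Contributions:** All results concern Lipschitz, smooth losses.

- We give a randomized algorithm for losses with a bounded initial gap. Its static regret and its excess loss over the initial model are $O(T/\log 2R)$. Its dynamic regret is $O(TRu/W)$, where $W$ is the effective length of the dynamic window (Theorem 3.4).
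- For $u\ge128$ and long horizons, we give one sequence of bounded losses in dimension $O(\log 2R)$ on which the two regrets always sum to $\Omega(T/\log 2R)$. This allows all non-increasing weights that are at most $1/u$, and learners that know the future (Theorem 3.7).
- For $u\ge2$, long horizons and exponentially large dimension, we show that fitting below the threshold forces linear excess loss. The weights need not be monotone. With a convex penalty, the dynamic regret is linear too (Theorem 3.8).

## 2 Setting

In round $t=1,\dots,T$ the learner chooses $x_t\in\mathbb R^d$ and then observes a loss $f_t:\mathbb R^d\to\mathbb R$. It may store past losses and evaluate them anywhere. The loss $f_t$ may depend on everything that happened before round $t$, but not on the learner's random choices in round $t$.

We set $f_t=0$ for $t\le0$. For an interval $I$ of rounds, $F_I=|I|^{-1}\sum_{s\in I}f_s$. The initial model is the origin, and the *excess loss* is
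$$\Delta(T)=\sum_{t=1}^T\big(f_t(x_t)-f_t(0)\big).$$
We write $a_+=\max(a,0)$ and $a_-=\max(-a,0)$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 2.1 Static Local Regret

We allow each model to be judged on the weighting of the past that suits it best.

**Definition 2.1** (Static Local Regret). For a set $\mathcal W$ of probability vectors $k=(k_0,k_1,\dots)$,
$$SLR_{\mathcal W}(T)=\sum_{t=1}^T\ \min_{k\in\mathcal W}\Big\|\sum_{l}k_l\nabla f_{t-l}(x_t)\Big\|^2 .$$

Fix integers $1\le u\le U$ and put $R=U/u$. We use three families.

- $\mathcal W_{\rm all}$ contains all $k$ supported on $\{0,\dots,U-1\}$ with every $k_l\le1/u$.
- $\mathcal W_{\rm mon}$ contains the non-increasing members of $\mathcal W_{\rm all}$, such as truncated exponential weights.
- $\mathcal W_{\rm win}$ contains the uniform weights on $\{0,\dots,v-1\}$ for $u\le v\le U$.

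The corresponding regrets satisfy $SLR_{\rm all}\le SLR_{\rm mon}\le SLR_{\rm win}$. When $u=U$, all three equal the local regret of Hazan, Singh and Zhang with window $u$.

### 2.2 Dynamic Local Regret

**Definition 2.2** (Dynamic Local Regret; Aydore, Zhu and Foster, 2019). For an integer $w\ge1$ and $\alpha\in(0,1]$, let $W=\sum_{l=0}^{w-1}\alpha^l$ and
$$DLR(T)=\sum_{t=1}^T\Big\|\frac1W\sum_{l=0}^{w-1}\alpha^l\,\nabla f_{t-l}(x_{t-l})\Big\|^2 .$$

Randomization is needed to make this small. Against a deterministic learner on $\mathbb R$, the losses $f_t(x)=\frac12+\frac12\sin(x-x_t)$ give $DLR(T)\ge(T-w)/4$. So the $O(T/W)$ bound in Theorem 3.4 of their paper, which includes the case of exact gradients, needs further assumptions. We do not use it.

**Motivation via a Toy Example.** Let $f_t(x)=\frac12(x-y_t)^2$ with $y_t\in[0,1]$, and let $x_t$ be the mean of the previous $v$ outcomes. After the first $v$ rounds, the gradient on a window of length $v$ is at most $1/v$ in absolute value. The deployed gradients $x_t-y_t$ sum to at most $v$ in absolute value over any interval. Both regrets are therefore small when $1\ll v\ll W$.

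Now let the curvature drift as well. Alternate $v$ rounds of $x^2/2$ with $v$ rounds of $(x-1)^2$. If the second loss fills a fraction $\theta$ of the window, the minimizer is $2\theta/(1+\theta)$. As $v\to\infty$, the mean deployed gradient tends to
$$\frac12\int_0^1\Big(\frac{6\theta}{1+\theta}-2\Big)d\theta=2-3\ln2\approx-0.079 .$$
The refitted model has a permanent bias. A different window would avoid this particular sequence, and our lower bounds must defeat all windows at once.

### 2.3 Multiscale Time-Smoothed Gradient Descent

Our algorithm alternates a step along smoothed in-sample gradients with a step along smoothed out-of-sample gradients. Put
$$K=\lfloor\log_{16}R\rfloor,\qquad n=16^Ku,\qquad H=\lfloor K/2\rfloor+1,\qquad \Lambda=\frac{W}{Hn}.$$

Divide time into consecutive *blocks* of length $n$, which form generation $0$. A block $I$ of length $16^ru$ is partitioned into *children*, which belong to the next generation, as follows.

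Let $I^i$ be the initial segment of $I$ of length $16^{-i}|I|$. For each $0\le i<r$, cut $I^i$ into 16 equal consecutive pieces $J_1,\dots,J_{16}$, so that $J_1=I^{i+1}$. The pieces $J_2,\dots,J_{16}$ are children of $I$, and their *static steps* are
$$s_{J_j}(x)=\frac18\sum_{l<j}\Big(\frac78\Big)^{j-1-l}\nabla F_{J_l}(x).$$
The remaining segment $I^r$, of length $u$, is the first child of $I$, and its static step is zero. Thus a block of length $u$ is its own only child. We regard blocks in different generations as distinct.

**Algorithm 1** Multiscale Time-Smoothed Gradient Descent (MTS-GD)

**Require:** $u$, $U$, $W$. Set $m_0^h=0$ for $h=1,\dots,H$.

**For** $t=1,\dots,T$, with fresh randomness in every round:

1. Set $z_0=0$.
2. For $h=1,\dots,H$, let $J$ be the block of generation $h$ containing $t$. Draw $\zeta\sim\mathrm{Exp}(1)$ and set
$$y_{t,h}=z_{h-1}-s_J(z_{h-1})-\zeta\Lambda\, m^h_{\min J-1}.$$
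Set $z_h=y_{t,h}$ or $z_h=z_{h-1}$, each with probability $1/2$.
3. Predict $x_t=y_{t,h}$ for a uniformly random $h\in\{1,\dots,H\}$. Observe $f_t$.
4. For every $h$, update $m_t^h=(1-\frac1W)m_{t-1}^h+\frac1W\nabla f_t(y_{t,h})$.

The static steps of one round use disjoint sets of past losses. A round therefore costs at most $U+H$ gradient evaluations, about as much as one gradient step on the longest window.

## 3 Main Theoretical Results

Let $\mathcal F$ be the class of differentiable functions $f$ such that (i) $\|\nabla f\|\le1$, (ii) $\nabla f$ is 1-Lipschitz, and (iii) $f(0)-\inf f\le1$. Let $\mathcal F_b\subset\mathcal F$ consist of those with values in $[0,1]$. Up to normalization, $\mathcal F_b$ is the class used by Aydore, Zhu and Foster.

We begin with the upper bound, for losses in $\mathcal F$. For an interval $I$ define
$$e_I(x)=|I|\,\|\nabla F_I(x)\|^2,\qquad p_I(x)=\sum_{t\in I}\big\|\nabla F_{[\min I,\,t]}(x)\big\|^2 .$$
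In Lemmas 3.1 and 3.3, $J$ ranges over the children of $I$.

**Lemma 3.1.** For every block $I$ and every $x$,
$$\sum_J|J|\,F_J\big(x-s_J(x)\big)\le|I|F_I(x)-\frac27e_I(x)+\frac1{14}\sum_Je_J(x)+u\,\mathbf 1\{|I|=u\}.$$

The next lemma describes the out-of-sample step.

**Lemma 3.2.** (a) For a Lipschitz, continuously differentiable $f$, vectors $a,\lambda$, and $\zeta\sim\mathrm{Exp}(1)$,
$$\mathbb Ef(a-\zeta\lambda)+\mathbb E\langle\lambda,\nabla f(a-\zeta\lambda)\rangle=f(a).$$

(b) Let $\|g_t\|\le1$ and $m_t=(1-\frac1W)m_{t-1}+\frac1Wg_t$, with $g_t=m_t=0$ for $t\le0$. Put $D=\sum_{t=1}^T\|m_t\|^2$. If $t-n'\le\tau(t)\le t-1$ for every $t$, then
$$\sum_{t=1}^T\langle m_{\tau(t)},g_t\rangle\ge\frac D2-\frac{2Tn'}W,\qquad\sum_{t=1}^T\Big\|\frac1W\sum_{l<w}\alpha^lg_{t-l}\Big\|^2\le9D .$$

The third lemma passes from whole blocks to windows that end in the current round.

**Lemma 3.3.** For every block $I$ and every $x$,
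$$p_I(x)\le u+25\sum_Je_J(x)+\frac13\sum_Jp_J(x).$$

**Theorem 3.4.** Let $1\le u\le U\le T$, and let $w,\alpha$ be arbitrary. In every dimension, against any adaptive adversary with losses in $\mathcal F$, Algorithm 1 satisfies
$$\mathbb E\,SLR_{\rm win}(T)\le\frac{CT}{\log 2R},\qquad\mathbb E\,DLR(T)\le\frac{CTU}{W},\qquad\mathbb E\,\Delta(T)\le\frac{CT}{\log 2R}.$$

The dynamic window need not exceed the longest static window. If $W=U$, run the algorithm with $\lceil\sqrt{uU}\rceil$ in place of $U$. The first and third bounds keep their form, and the second becomes $CT/\sqrt R$.

Both lower bounds on dynamic regret come from a persistent bias in one coordinate.

**Lemma 3.5.** Let $\gamma_t$ be the first coordinate of $\nabla f_t(x_t)$, and suppose $|\gamma_t|\le G$. Then
$$DLR(T)\ge\frac1T\Big(\sum_{t=1}^T\gamma_t-wG\Big)_+^2 .$$

The first construction uses the fact that a non-increasing average of a rotating signal lags behind the signal. Let $L=\lceil\log_28R\rceil$ and $\omega_j=2^j/U$. Identify $\mathbb C^L$ with $\mathbb R^{2L}$, and define
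$$y_t=\big(e^{\mathrm i\omega_jt}\big)_{j=0}^{L-1},\qquad\Psi_t(z)=1-\exp\Big(-\sum_{j=0}^{L-1}\big(\operatorname{Im}(z_je^{-\mathrm i\omega_j(t+1/2)})\big)_+^2\Big).$$

**Lemma 3.6.** Let $u\ge128$, $k\in\mathcal W_{\rm mon}$ and $\bar y=\sum_lk_ly_{t-l}$. Then
$$\Psi_t(\bar y)=0\qquad\text{and}\qquad\sum_lk_l\Psi_{t-l}(\bar y)\ge2^{-13}.$$

**Theorem 3.7.** Let $128\le u\le U$. There is a fixed sequence $f_1,f_2,\ldots\in\mathcal F_b$ in dimension $2L+1$ such that, for all $w,\alpha$, all $T\ge C(U+w)$ and all points $x_1,\dots,x_T$,
$$SLR_{\rm mon}(T)+DLR(T)\ge\frac{cT}{\log 2R}.$$

For $u=U$, the original static and dynamic regrets thus sum to at least $cT$ in dimension 7, however long their windows are.

For general $R$ and $u\ge128$, Theorems 3.4 and 3.7 locate the threshold on $\mathcal F_b$. A learner can make $DLR(T)/T$ arbitrarily small, by taking $W$ large, with static regret $C/\log 2R$ per round. No learner can do so with static regret $c/\log 2R$ per round.

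In high dimension, the damage from fitting below the threshold does not shrink with $R$.

**Theorem 3.8.** Let $2\le u\le U$. There are two distributions on loss sequences in dimension $e^{O(U)}$, both independent of the learner, with the following property. Let $T\ge C(U+w)$, and consider any online learner that, on the distribution in question, has
$$\mathbb E\,SLR_{\rm all}(T)\le\frac{cT}{\log 2R}.$$

(a) Under the first distribution the losses lie in $\mathcal F_b$, and $\mathbb E\,\Delta(T)\ge cT$.

(b) Under the second, each loss lies in $\mathcal F$ and is a uniformly bounded function plus a fixed convex penalty. Here $\mathbb E\,\Delta(T)\ge cT$ and $\mathbb E\,DLR(T)\ge cT$.

The proofs are in Sections A–H.

## 4 Conclusion

Aydore, Zhu and Foster argued that in-sample fit is a misleading target under concept drift. Our results say where, in the worst case, it becomes one. A squared training gradient of order $1/\log 2R$ is compatible with calibration and with an excess loss of the same order. A constant factor below that level, neither can be guaranteed.

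We have not shown that dynamic regret below the threshold must be at least $cT$ for globally bounded losses. For that class we prove only $cT/\log 2R$. We also do not know how far the dimension in Theorem 3.8 can be reduced.

## A Proof of Lemma 3.1

If $|I|=u$, the step is zero and the claim follows from $e_I\le u$.

Otherwise let $|I|=16^ru$ and fix $i<r$. Let $J_1,\dots,J_{16}$ be the pieces of $I^i$, and put $g_j=\nabla F_{J_j}(x)$ and $\bar g=\nabla F_{I^i}(x)$. Define $s_1=0$ and $s_{j+1}=s_j+\frac18(g_j-s_j)$, so that $s_j=s_{J_j}(x)$ for $2\le j\le16$. Then
$$\|s_{j+1}-\bar g\|^2=\tfrac78\|s_j-\bar g\|^2+\tfrac18\|g_j-\bar g\|^2-\tfrac7{64}\|g_j-s_j\|^2 .$$
Replace the coefficient $\frac78$ by $1$, sum over $j$, and multiply by 8:
$$\frac78\sum_j\|g_j-s_j\|^2\le8\|\bar g\|^2+\sum_j\|g_j-\bar g\|^2=\sum_j\|g_j\|^2-8\|\bar g\|^2 .$$
By smoothness,
$$F_{J_j}(x-s_j)-F_{J_j}(x)\le\tfrac12\big(\|g_j-s_j\|^2-\|g_j\|^2\big),$$
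and both sides vanish for $j=1$. Therefore
$$\sum_{j=2}^{16}|J_j|\big(F_{J_j}(x-s_j)-F_{J_j}(x)\big)\le\frac1{14}\sum_{j=2}^{16}e_{J_j}+\frac1{14}e_{I^{i+1}}-\frac27e_{I^i}.$$
Sum this over $i<r$. For $0<i<r$ the term $e_{I^i}$ has a negative total coefficient and can be dropped. The term $\frac1{14}e_{I^r}$ belongs to the first child, whose step is zero. ∎

## B Proof of Lemma 3.2

(a) Let $\varphi(s)=f(a-s\lambda)$. Integration by parts gives
$$\int_0^\infty e^{-s}\varphi(s)\,ds=\varphi(0)+\int_0^\infty e^{-s}\varphi'(s)\,ds,$$
which is the claim.

(b) We have $\|m_t\|\le1$ and $\|m_t-m_{t-1}\|\le2/W$. Expanding $\|m_t\|^2$ gives
$$\langle m_{t-1},g_t\rangle=\|m_{t-1}\|^2+\frac W2\big(\|m_t\|^2-\|m_{t-1}\|^2\big)-\frac{\|g_t-m_{t-1}\|^2}{2W}.$$
Since $W\ge1$, the sum over $t$ is at least $D/2-2T/W$. Replacing $m_{t-1}$ by $m_{\tau(t)}$ costs at most $2(n'-1)/W$ per round. This proves the first inequality.

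For the second, put $k_l=\alpha^l/W$ for $0\le l<w$, and $k_l=0$ otherwise. Since $g_t=m_{t-1}+W(m_t-m_{t-1})$,
$$\sum_lk_lg_{t-l}=\sum_{l\ge0}\big(k_{l-1}+W(k_l-k_{l-1})\big)m_{t-l}.$$
The absolute values of the coefficients sum to at most $1+2Wk_0=3$. The triangle inequality in $\ell_2$ finishes the proof. ∎

## C Proof of Lemma 3.3

The rounds of the first child contribute at most $u$.

For $t\in I$, let $J$ be the child containing $t$ and put $g_t=\nabla F_J(x)$. Let $\bar g_t$ be the mean of $g_{\min I},\dots,g_t$. Then
$$\nabla F_{[\min I,t]}(x)=(\bar g_t-\theta_tg_t)+\theta_t\nabla F_{[\min J,t]}(x),\qquad\theta_t=\frac{t-\min J+1}{t-\min I+1}.$$
Every child $J$ other than the first is preceded by at least $|J|$ rounds of $I$. On such children $\theta_t\le1/2$.

Hardy's inequality states that $\sum_t\big(\frac1t\sum_{s\le t}a_s\big)^2\le4\sum_ta_t^2$ for nonnegative $a_1,a_2,\dots$ (Hardy, Littlewood and Pólya, 1952). It gives
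$$\sum_{t\in I}\|\bar g_t\|^2\le4\sum_{t\in I}\|g_t\|^2=4\sum_Je_J .$$
So the sum of $\|\bar g_t-\theta_tg_t\|^2$ outside the first child is at most $(5/2)^2\sum_Je_J$. Now apply $\|a+b\|^2\le4\|a\|^2+\frac43\|b\|^2$. ∎

## D Proof of Theorem 3.4

Subtract constants so that $f_t(0)=0$, and hence $f_t\ge-1$. Append zero losses until $n$ divides $T$. This at most doubles $T$, does not decrease either regret, and leaves $\Delta$ unchanged. Note that $H\ge c\log 2R$.

**Few rounds lie in shortest blocks.** Let $N_h$ be the number of rounds whose block in generation $h$ has length $u$. Give a block $I$ the weight $|I|(u/|I|)^{1/4}$. If $|I|=16^ru$, the total weight of its children is its own weight times
$$15\sum_{i=1}^r8^{-i}+8^{-r}\le\frac{15}7 .$$
Generation 0 has total weight $2^{-K}T$, so $N_h\le(15/7)^h2^{-K}T$. Since $K\ge2H-2$,
$$\sum_{h=0}^{H+1}N_h\le C(15/28)^HT\le CT/H.\tag{1}$$
Every block has a child of length $u$. Hence generation $h$ has at most $N_{h+1}/u$ blocks.

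**The laws of the iterates.** In generation 0, let $\mu_I$ be the point mass at the origin. For a block $J$ of generation $h\ge1$ with parent $I$, put $\lambda_J=\Lambda m^h_{\min J-1}$. Let $\nu_J$ be the law of $z-s_J(z)-\zeta\lambda_J$, for independent $z\sim\mu_I$ and $\zeta\sim\mathrm{Exp}(1)$. Put $\mu_J=\frac12(\mu_I+\nu_J)$. Then
$$\mu_I\le2\mu_J\qquad\text{and}\qquad\nu_J\le2\mu_J.\tag{2}$$

These measures are determined by the history before $J$. For $t\in J$, conditionally on the history before $t$ and on $f_t$, the point $y_{t,h}$ has law $\nu_J$.

With sums over the blocks $J$ of generation $h$, define
$$V_h=\sum_J|J|\int F_J\,d\mu_J,\qquad A_h=\sum_J\int e_J\,d\mu_J,\qquad Q_h=\sum_J\int p_J\,d\mu_J .$$
For $h\ge1$, also define
$$P_h=\sum_J|J|\int\langle\lambda_J,\nabla F_J\rangle\,d\nu_J,\qquad D_h=\sum_t\|m_t^h\|^2 .$$
We have $V_0=0$, $V_h\ge-T$ and $A_h,Q_h\le T$. The definition of $\mu_J$ gives
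$$\sum_J|J|\int F_J\,d\nu_J=2V_h-V_{h-1}.\tag{3}$$

**Telescoping.** Fix a realization of the whole history, so that all functions and measures are fixed. By Lemma 3.2(a),
$$\int\big(F_J+\langle\lambda_J,\nabla F_J\rangle\big)\,d\nu_J=\int F_J\big(z-s_J(z)\big)\,d\mu_I(z).$$
Multiply by $|J|$, sum over generation $h$, and use (3), Lemma 3.1 and (2):
$$2(V_h-V_{h-1})+P_h\le\tfrac17A_h-\tfrac27A_{h-1}+N_{h-1}.\tag{4}$$

Blocks of generation $h$ have length at most $n_h=\max(16^{-h}n,u)$, and $\sum_{h=1}^Hn_h\le2n$. By the conditional law of $y_{t,h}$,
$$\mathbb EP_h=\mathbb E\sum_J\sum_{t\in J}\langle\lambda_J,\nabla f_t(y_{t,h})\rangle .$$
Lemma 3.2(b) therefore gives
$$\mathbb EP_h\ge\frac\Lambda2\,\mathbb ED_h-\frac{2Tn_h}{Hn}.$$
Sum (4) over $h\le j$ and use (1). For every $1\le j\le H$,
$$2\,\mathbb EV_j+\frac\Lambda2\sum_{h=1}^j\mathbb ED_h+\frac17\sum_{h=0}^{j-1}\mathbb EA_h\le\frac17\mathbb EA_j+\frac{CT}H.\tag{5}$$
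Taking $j=H$ yields
$$\sum_{h=0}^H\mathbb EA_h\le CT,\qquad\frac1H\sum_{h=1}^H\mathbb ED_h\le\frac{CT}{\Lambda H}\le\frac{CTU}W.\tag{6}$$

**Excess loss.** By (3),
$$\mathbb E\Delta=\frac1H\Big(\sum_{h=1}^H\mathbb EV_h+\mathbb EV_H\Big).$$
By (5), $\mathbb EV_h\le\mathbb EA_h/14+CT/H$. Together with (6), this gives $\mathbb E\Delta\le CT/H$.

**Static regret.** Integrate Lemma 3.3 against $\mu_I$ and use (2). For $h<H$,
$$Q_h\le N_{h+1}+50A_{h+1}+\tfrac23Q_{h+1}.$$
Summing, and using $Q_H\le T$, (1) and (6), we get $\sum_{h=1}^H\mathbb EQ_h\le CT$.

For all but fewer than $u$ rounds $t$ of a block $J$, the window $[\min J,t]$ has length between $u$ and $U$. Each remaining round costs at most 1. By (2),
$$\mathbb E\,SLR_{\rm win}\le\frac1H\sum_{h=1}^H\big(N_{h+1}+2\,\mathbb EQ_h\big)\le\frac{CT}H .$$

**Dynamic regret.** Write
$$\nabla f_t(x_t)=\frac1H\sum_{h=1}^H\nabla f_t(y_{t,h})+\eta_t .$$
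The $\eta_t$ are martingale differences with $\mathbb E\|\eta_t\|^2\le1$. Hence $\mathbb E\|\frac1W\sum_{l<w}\alpha^l\eta_{t-l}\|^2\le1/W$. By convexity of the squared norm, Lemma 3.2(b) and (6),
$$\mathbb E\,DLR\le\frac{18}H\sum_{h=1}^H\mathbb ED_h+\frac{2T}W\le\frac{CTU}W .\qquad∎$$

## E Proof of Lemma 3.5

In the sum $\sum_{t\le T}\frac1W\sum_{l<w}\alpha^l\gamma_{t-l}$, each $\gamma_s$ with $1\le s\le T-w$ has coefficient 1. The remaining ones have coefficients in $[0,1]$. The sum is thus at least $\sum_t\gamma_t-wG$, and Cauchy–Schwarz gives the claim. ∎

## F Proof of Lemma 3.6

Let $\hat k(\omega)=\sum_lk_le^{-\mathrm i\omega l}$, so that $\bar y_j=e^{\mathrm i\omega_jt}\hat k(\omega_j)$. We have $8/u\le\omega_L<16/u$, and so $\omega_j\le1/16$ for $j<L$.

For the first claim,
$$\operatorname{Im}\big(\bar y_je^{-\mathrm i\omega_j(t+1/2)}\big)=-\sum_lk_l\sin\big(\omega_j(l+\tfrac12)\big).$$
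The partial sums
$$\sum_{l<m}\sin\big(\omega(l+\tfrac12)\big)=\frac{\sin^2(m\omega/2)}{\sin(\omega/2)}$$
are nonnegative, and $k$ is non-increasing. Summation by parts shows that each imaginary part is at most 0. Hence $\Psi_t(\bar y)=0$.

For the second claim, $|\hat k(\omega_0)|\ge\cos1>\frac12$. Summation by parts also gives
$$|\hat k(\omega_L)|\le\frac{k_0}{\sin(\omega_L/2)}\le\frac\pi8<\frac12 .$$
So some $\omega=\omega_j$ with $j<L$ has $|\hat k(\omega)|\ge\frac12>|\hat k(2\omega)|$.

Draw a lag $l$ from $k$ and put
$$X=\operatorname{Im}\big(\bar y_je^{-\mathrm i\omega(t-l+1/2)}\big)=\operatorname{Im}\big(\hat k(\omega)e^{\mathrm i\omega(l-1/2)}\big)\in[-1,1].$$
Then $\mathbb EX=-|\hat k(\omega)|^2\sin(\omega/2)\ge-\frac1{32}$. Since $(\operatorname{Im}z)^2=\frac12(|z|^2-\operatorname{Re}z^2)$,
$$\mathbb E|X|\ge\mathbb EX^2\ge\tfrac12|\hat k(\omega)|^2\big(1-|\hat k(2\omega)|\big)\ge\tfrac1{16}.$$
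Thus $\mathbb EX_+\ge\frac1{64}$, and
$$\sum_lk_l\Psi_{t-l}(\bar y)\ge\mathbb E\big(1-e^{-X_+^2}\big)\ge\tfrac12\mathbb EX_+^2\ge2^{-13}.\qquad∎$$

## G Proof of Theorem 3.7

We build periodic losses for which every nearly stationary point of a weighted average reveals $\bar y$. This must include maxima and saddle points. Lemma 3.6 then separates the current loss from the average.

**The losses.** Fix a smooth $\pi$-periodic function $q$ with $q(0)=0$, $|q'|\le1$, and $q'(s)=1$ whenever $|\sin s|\le\frac12$. Such a function exists because that set fills one third of a period. It satisfies $|q|\le2$.

Put $c_0=2^{-13}$, $\theta=c_0/36$ and $\delta=\theta c_0/4$. For $(a,\xi)\in\mathbb R\times\mathbb R^{2L}$, let $z(\xi)=(4\sin\xi_i)_i$ and
$$h_t(a,\xi)=-\sum_{i=1}^{2L}\big(4\cos\xi_i+y_{t,i}\,q(\xi_i)\big)-4\cos a-\theta\,q(a)\,\Psi_t\big(z(\xi)\big).$$
Here $y_{t,i}\in[-1,1]$ are the real coordinates of $y_t$.

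The linear functionals in the definition of $\Psi_t$ are orthonormal. So $\Psi_t$ takes values in $[0,1]$, is 1-Lipschitz, and has a $C$-Lipschitz gradient. It follows that $|h_t|\le CL$, that $\|\nabla h_t\|\le C\sqrt L$, and that $\nabla h_t$ is $C$-Lipschitz. For a large absolute constant $C_0$,
$$f_t(x)=\frac12+\frac{h_t(\sqrt L\,x)}{C_0L}\in\mathcal F_b .$$

**Fitted points are biased.** Let $t\ge U$ and $k\in\mathcal W_{\rm mon}$. A bar denotes the $k$-weighted average over rounds $t-l$. Suppose $\|\nabla\bar h(a,\xi)\|\le\delta$.

The last term of $\bar h$ has $\xi$-gradient of norm at most $8\theta$. Therefore
$$\big\|\big(4\sin\xi_i-\bar y_i\,q'(\xi_i)\big)_i\big\|\le9\theta<1 .$$
This forces $|\sin\xi_i|\le\frac12$ for every $i$. Hence $q'(\xi_i)=1$ and $\|z(\xi)-\bar y\|\le9\theta$.

Likewise $|4\sin a|\le\theta+\delta$, so $q'(a)=1$. By Lemma 3.6,
$$\partial_ah_t=\partial_a\bar h+\theta\big(\bar\Psi(z(\xi))-\Psi_t(z(\xi))\big)\ge-\delta+\theta(c_0-18\theta)=\delta .$$

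At every point $|\partial_ah_t|\le5$. So for all points, all $t\ge U$ and all $k\in\mathcal W_{\rm mon}$,
$$\partial_ah_t\ge\delta-6\delta^{-2}\|\nabla\bar h\|^2 .$$

**Summing over time.** Apply this at $\sqrt L\,x_t$, with the minimizing $k$ in each round. With $\gamma_t$ as in Lemma 3.5,
$$C_0\sqrt L\sum_{t=1}^T\gamma_t\ge\delta T-6U-6\delta^{-2}C_0^2L\cdot SLR_{\rm mon}(T).$$
Suppose $T\ge C(U+w)$ and $SLR_{\rm mon}(T)\le cT/L$, for suitable constants. Then the right side is at least $\delta T/2+5w$. Lemma 3.5 with $G=5/(C_0\sqrt L)$ gives
$$DLR(T)\ge\frac{\delta^2T}{4C_0^2L}.$$
So one of the two regrets is at least $cT/L$, and $L\le C\log 2R$. ∎

## H Proof of Theorem 3.8

Each coordinate will reward a positive value in a random, small fraction of rounds. Among exponentially many coordinates, some happen to be rewarded throughout a long interval. Under every weighting, a drift of size $1/\sqrt{\log 2R}$ pushes on one of these, and this removes all nearly stationary points near the origin.

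**Blocks and marks.** Consider the dyadic intervals whose lengths lie strictly between $u/4$ and $2U$. In this section we call them blocks, and $S\le C\log 2R$ is the number of their lengths. The shortest blocks have length at most $u/2$, and the longest have length at least $U$.

Divide time into periods whose length is a power of two in $[4000U,8000U)$. Give each block of a period two private pools of $N$ coordinates. The same pools are reused in every period. Put
$$p=\frac1{200},\qquad N=\big\lceil p^{-U}\ln(2000SU)\big\rceil .$$
The total number of coordinates is $e^{O(U)}$.

For every coordinate $i$ and every $t\in\mathbb Z$, draw independent bits $b_t(i)\sim\mathrm{Bernoulli}(p)$. Each block $J$ has two *marks*, when they exist:

- $i(J)$ is the first coordinate of its first pool whose bits equal 1 in all $U$ rounds preceding $\min J$;
- $i'(J)$ is the first coordinate of its second pool whose bits equal 1 in all $U$ rounds ending at $\max J$.

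Call round $t$ *regular* if $[t-U+1,t]$ lies in one period and every block meeting this window has both marks. At most $SU$ blocks meet the window, so some mark is missing with probability at most $2SU(1-p^U)^N\le1/1000$. For $T\ge8000U$, the first condition fails in at most a fraction $1/2000$ of rounds.

**The losses.** Fix a smooth non-increasing function $\chi$ that equals 1 on $(-\infty,1]$ and 0 on $[4,\infty)$. Define
$$\phi_t(\xi)=\chi(\|\xi\|^2)\sum_ib_t(i)(\xi_i)_+^2,$$
$$\psi_t(\xi)=\tau\,\chi(\|\xi\|^2)\Big(\frac1{\sqrt S}\sum_{J\ni t}\xi_{i(J)}+\sum_{\max J<t}\xi_{i(J)}\,\xi_{i'(J)}\Big).$$
The sums in $\psi_t$ run over blocks of the current period, and terms with a missing mark are omitted.

The pools are disjoint, so the linear and quadratic forms in $\psi_t$ have norm at most 1. We can therefore fix an absolute constant $\tau\in(0,1]$ such that $|\psi_t|\le\frac14$ and $\|\nabla\psi_t\|\le\frac14$.

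Let $r$ be an even function with a bounded Lipschitz derivative, non-decreasing on $[0,\infty)$, with $r(s)=s^2$ for $|s|\le2$. For part (a), take $r$ constant on $|s|\ge3$. For part (b), take $r(s)=4|s|-4$ on $|s|\ge2$, which makes $r$ convex. Put
$$h_t(a,\xi)=r(a)+r(\|\xi\|)-(5+\tanh a)\,\phi_t(\xi)-\psi_t(\xi).$$

The functions $\phi_t$ and $\psi_t$ vanish outside the ball of radius 2. Their values, gradients and smoothness constants are bounded independently of the dimension. Hence, for a large absolute constant $C_0$, the loss $f_t=\frac12+h_t/C_0$ lies in $\mathcal F_b$ in case (a) and has the required form in case (b). Also $h_t(0)=0$.

The loss $h_s$ depends only on bits up to round $s$. So $x_t=(a_t,\xi_t)$ is independent of $b_t$, and
$$\mathbb E\,\phi_t(\xi_t)\le4p=\tfrac1{50}.\tag{7}$$

**No point near the origin fits.** Let $t$ be regular and $k\in\mathcal W_{\rm all}$. Regard $k$ as a measure on rounds, and denote $k$-weighted averages by bars. We claim that
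$$\|\xi\|\le1\quad\Longrightarrow\quad\|\nabla\bar h(a,\xi)\|\ge\delta:=\frac{\tau^2}{64\sqrt S}.\tag{8}$$

The window meets at most two longest blocks, so one of them has weight at least $\frac12$. Every shortest block has weight at most $\frac12$. Start from that longest block, and pass to the heavier half as long as the weight exceeds $\frac12$. This produces a block $J$ with $\frac14\le k(J)\le\frac12$.

Let $k^-$ and $k^+$ be the weights of the rounds before and after $J$. At least one of them is $\frac14$ or more. Write
$$i=i(J),\qquad i'=i'(J),\qquad\epsilon=\frac{\tau\,k(J)}{\sqrt S},\qquad\theta=\tau k^+\le1 .$$
For $\|\xi\|\le1$,
$$\partial_i\bar h=2\xi_i-2(5+\tanh a)\,\bar b(i)\,(\xi_i)_+-\epsilon-\theta\xi_{i'},$$
$$\partial_{i'}\bar h=2\xi_{i'}-2(5+\tanh a)\,\bar b(i')\,(\xi_{i'})_+-\theta\xi_i .$$

By the choice of marks, $\bar b(i)\ge k^-$. If $\max J<t$, then also $\bar b(i')\ge k(J)\ge\frac14$. For any coordinate $j$ with $\bar b(j)\ge\frac14$, the first two terms of its derivative sum to at most $-2(\xi_j)_-$. There are three cases.

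- If $\max J\ge t$, then $\theta=0$ and $k^-\ge\frac12$. So $\partial_i\bar h\le-\epsilon$.
- If $\max J<t$ and $k^-\ge\frac14$, then
$$\partial_i\bar h+\partial_{i'}\bar h\le-2(\xi_i)_--2(\xi_{i'})_--\theta(\xi_i+\xi_{i'})-\epsilon\le-\epsilon .$$
- If $\max J<t$ and $k^+\ge\frac14$, then
$$\frac\theta2\,\partial_i\bar h+\partial_{i'}\bar h\le-2(\xi_{i'})_--\frac{\theta^2}2\xi_{i'}-\frac{\theta\epsilon}2\le-\frac{\tau\epsilon}8 .$$

In each case $\|\nabla\bar h\|\ge\tau\epsilon/16\ge\delta$, which proves (8).

**Excess loss.** Call round $t$ *fitted* if it is regular and $\|\nabla\bar h(x_t)\|<\delta$ for some $k\in\mathcal W_{\rm all}$. Let $\rho$ be the expected fraction of rounds that are not fitted. By Markov's inequality,
$$\rho\le\frac1{1000}+\frac1{2000}+\frac{C_0^2\,\mathbb E\,SLR_{\rm all}(T)}{\delta^2T}\le\frac1{400},$$
provided the constant in the hypothesis is small enough.

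At every point, $h_t\ge r(\|\xi\|)-6\phi_t-\frac14$. In a fitted round, (8) gives $r(\|\xi_t\|)\ge1$. With (7),
$$\frac1T\sum_t\mathbb E\,h_t(x_t)\ge1-\rho-\frac6{50}-\frac14\ge\frac12 .$$
Thus $\mathbb E\Delta(T)\ge T/(2C_0)$ in both cases (a) and (b).

**Dynamic regret in case (b).** Consider a fitted round, and write $x_t=(a,\xi)$. If $\|\xi\|\ge2$, then $\|\nabla_\xi\bar h\|=4$. Hence $1<\|\xi\|<2$.

Since $\chi'\le0$, we have $\langle\nabla\bar\phi(\xi),\xi\rangle\le2\bar\phi(\xi)$. Therefore
$$\delta\|\xi\|\ge\langle\nabla_\xi\bar h,\xi\rangle\ge2\|\xi\|^2-12\bar\phi(\xi)-\tfrac14\|\xi\| .$$
As $\delta\le\frac1{64}$, this gives $\bar\phi(\xi)\ge\frac18$.

Now $\partial_a\bar h=r'(a)-\operatorname{sech}^2(a)\,\bar\phi(\xi)$. This is at most $-\frac1{20}$ if $a\le-\frac1{40}$. It is at most $\frac1{20}-\frac{0.99}8<-\frac1{20}$ if $|a|\le\frac1{40}$. Both contradict $\|\nabla\bar h\|<\delta$. So in every fitted round $a>\frac1{40}$, and hence $r'(a)\ge\frac1{20}$.

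In all rounds, $r'\ge-4$ and $\partial_ah_t\ge r'(a)-\phi_t(\xi)$. By (7),
$$\frac1T\sum_t\mathbb E\,\partial_ah_t(x_t)\ge\frac{1-\rho}{20}-4\rho-\frac1{50}\ge\frac1{100}.$$
Apply Lemma 3.5 with $G=1$, and then Jensen's inequality. For $T\ge200C_0w$,
$$\mathbb E\,DLR(T)\ge\frac1T\Big(\frac T{100C_0}-w\Big)^2\ge\frac{T}{(200C_0)^2}.\qquad∎$$
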